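\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{extension}{Extension}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\veps}{\varepsilon}
\newcommand{\given}{\,|\,}

\title{Exact Supremum-Norm Rates for Bayesian CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known supremum-norm rates for Bayesian CART concern midpoint or nearly balanced splits, and they exceed the minimax rate by a logarithmic factor. We study, for one predictor, the prior used in practice, which draws each split uniformly from all available locations. Its posterior contracts adaptively at the \emph{exact} minimax rate $(\log n/n)^{\al/(2\al+1)}$ under an explicit inequality between the smoothness, the depth penalty and the leaf variance. No balancing condition or minimal leaf size is imposed. The rate adapts to local smoothness, and polynomial leaves extend it to every $\al>0$. For histograms the inequality marks a sharp threshold, below which we find the exact exponent of the rate. Above the threshold, the ordinary $L^\infty$--credible band, inflated by a constant, is an honest band of optimal width under self-similarity.
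\end{abstract}

\section{Introduction}

Bayesian CART \cite{cgm98} is among the most widely used priors for nonparametric regression, both alone and within BART \cite{bart}. Near-minimax contraction in quadratic loss is by now well understood \cite{rvdp,rsaha}. Confidence bands, however, need control in the supremum norm, a loss in which one badly estimated leaf spoils the whole fit.

The basic result for this loss is due to Castillo and Ro\v{c}kov\'a \cite[Theorem 1]{cr}. Suppose that a node of depth $l$ is split at its midpoint with probability $\Gamma^{-l}$, where $\Gamma>2e^3$. Then the posterior contracts over $\al$--H\"older balls at the rate $(\log^2 n/n)^{\al/(2\al+1)}$, whereas the minimax rate \cite{gn} is
\begin{equation}\label{rate}
\veps_n=\Big(\frac{\log n}{n}\Big)^{\frac{\al}{2\al+1}}.
\end{equation}
Their Theorem 2 shows, in a wavelet version of the loss, that the gap is intrinsic to dyadic trees. Their Theorem 6 allows random splits, subject to a balancing condition and with split probabilities $\Gamma^{-l^4}$, and gives the rate $(\log n)^{5/2}\veps_n$. They ask whether the balancing condition can be weakened.

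Ro\v{c}kov\'a and Rousseau \cite{rr} proved that dyadic Bayesian CART also adapts to local smoothness, up to a factor growing faster than $\sqrt{\log n}$. A logarithmic loss appears for optional P\'olya trees as well \cite{opt}. Exact rates are known for spike-and-slab priors \cite{hrs} and, closest to the present work, for the repulsive histogram priors of \cite[Section 4.3]{rr}. The latter replace the tree prior by one that explicitly penalizes irregular partitions. For greedy CART, splits close to the edge of a node can ruin pointwise convergence \cite{ckt}, while a suitable stopping rule gives locally optimal rates under a sufficient impurity decrease assumption \cite{xct}.

This paper shows that Bayesian CART attains \eqref{rate} once its splits are drawn uniformly, as proposed in \cite{cgm98}. We work mainly in the Gaussian white noise model
\begin{equation}\label{model}
dX(t)=f_0(t)\,dt+n^{-1/2}\,dB(t),\qquad t\in[0,1],
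\end{equation}
with $B$ a standard Brownian motion. Theorem \ref{thm:main} covers the split probabilities and leaf priors of \cite[Theorem 1]{cr}. It removes the extra logarithm, globally and locally, and dispenses with balancing. For leaf variance $n$ it also lowers the requirement $\Gamma>2e^3$ to $\Gamma\ge\sqrt2$, which is the best possible condition. Theorem \ref{thm:low} gives the exact exponent when the prior penalizes too little. For the original split probabilities of \cite{cgm98} and a fixed leaf variance, the exponent is $(2\al-1)/(2\al+1)$ when $1/2<\al\le1$, and uniform consistency fails when $\al<1/2$. Theorem \ref{thm:band} validates the inflated $L^\infty$--credible band. The coverage of such bands is left open in \cite[Section 3.2]{cr}.

As in \cite{cr,hrs}, the proofs compare the posterior weights of neighboring models. Two further difficulties arise here. First, the prior mass of a partition is a sum over exponentially many trees, and erasing one split point changes factors throughout the tree. We handle this with the classical description of random search trees by random priorities \cite{sa}, which also underlies the Mondrian process \cite{rt}. Second, the prior cost of a short leaf is too small for a union bound over the noise. We replace that bound by a leave-one-window-out argument, iterated over nested windows.

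Section \ref{sec:prior} defines the priors, Section \ref{sec:results} states the results and Section \ref{sec:disc} discusses them. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. The Supplement proves two lemmata on the prior and the remaining theorems.

\smallskip
\emph{Notation.} We write $\PP$ and $\E$ for probability and expectation under $f_0$, and $\la=\log n$. An interval $I$ has length $|I|$ and closure $\bar I$, and $\|\cdot\|_I$ is the norm of $L^2(I)$. Positive constants $c,C$ may change from line to line. They may depend on the prior parameters and on the function class, but not on $n$ or $f_0$. All bounds are for $n$ large enough.

\section{Trees and Partitions}\label{sec:prior}

\subsection{Priors on Trees}

A \emph{cell} is an interval $J=(i/n,j/n]$ with integers $0\le i<j\le n$, and we set $n_J=j-i$. A \emph{run} is a sequence $J_1,\dots,J_k$ of cells, each starting where the previous one ends. Within a run we write $n_i=n_{J_i}$.

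The nodes of a tree are cells, and the root $(0,1]$ has depth $0$. A node $v$ with $n_v\ge2$ and depth $d(v)=l$ is split with probability
\begin{equation}\label{pl}
p_l=a\,\Gamma^{-l}(1+l)^{-\kappa},\qquad 0<a\le1,\quad \Gamma\ge1,\quad \kappa\ge0,\quad(\Gamma,\kappa)\ne(1,0).
\end{equation}
The split point is uniform over the $n_v-1$ grid points interior to $v$. Nodes with $n_v=1$ are terminal, and the depth is not otherwise limited. The case $\Gamma=1$ is the prior of \cite{cgm98}, and $a=1$, $\kappa=0$ gives the split probabilities of \cite{cr,rsaha}. A tree $T$ with internal nodes $T_{int}$ and leaves $T_{ext}$ thus has probability $q(T)w(T)$, where
\[
q(T)=\prod_{v\in T_{int}}p_{d(v)}\prod_{v\in T_{ext},\,n_v\ge2}(1-p_{d(v)}),\qquad w(T)=\prod_{v\in T_{int}}\frac1{n_v-1}.
\]
The leaves form a partition $\cP$ of $(0,1]$. Their endpoints, \emph{including $0$ and $1$}, are the \emph{knots} of $\cP$. We denote by $\pi(\cP)$ the total probability of the trees that yield $\cP$. The partition with a single leaf is called \emph{trivial}.

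\subsection{Tree-shaped Priors on $f$}

Fix an integer $r\ge0$. From now on, ``polynomial'' means polynomial of degree at most $r$. Given $\cP$, the function $f$ equals a polynomial $P_I$ on each leaf $I$, and $f(0)=f(0+)$. The coordinates of the $P_I$ in orthonormal polynomial bases of $L^2(I,dx/|I|)$ are independent $\mathcal N(0,g)$ variables, with
\begin{equation}\label{g}
g=g_0n^b,\qquad g_0>0,\quad b\ge0 .
\end{equation}
For $r=0$ this is the Bayesian CART histogram. There, $b=0$ is a fixed leaf variance and $g=n$ is the $g$--prior of \cite{cr}. For $r\ge1$ it is a treed regression model in the spirit of \cite{cgm02}, and we then require $a<1$. The resulting prior is denoted by $\Pi$. A draw $f$ is always understood to carry its partition.

\section{Inference with Non-dyadic Bayesian CART}\label{sec:results}

\subsection{Posterior Supremum-norm Convergence}

Let $\cH^\al_M$ be the set of functions on $[0,1]$ with $\|f\|_\infty\le M$ and $|f^{(k)}(x)-f^{(k)}(y)|\le M|x-y|^{\al-k}$ for all $x,y$, where $k=\lceil\al\rceil-1$. For $\al\le1$, the Haar ball $\cH(\al,M)$ of \cite{cr} lies in $\cH^\al_{CM}$. Indeed, its elements are continuous and oscillate by at most a multiple of $M2^{-l\al}$ on closed dyadic intervals of length $2^{-l}$.

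We measure local smoothness by an ideal bandwidth, as in \cite{lms}. Let $h(x)$ be the largest $h\le n^{-1/(2r+4)}$ for which some polynomial $Q_x$ satisfies
\begin{equation}\label{band}
|f_0(y)-Q_x(y)|\le\sqrt{\frac{\la}{nh}}\qquad\text{for all }y\in[0,1]\text{ with }|y-x|<h .
\end{equation}
The maximum exists by compactness. If $|x-y|<h(x)$, then $h(x)-|x-y|$ is admissible at $y$, so $h$ is $1$--Lipschitz. For $f_0\in\cH^\al_M$ with $\al\le r+1$, Taylor's formula gives
\begin{equation}\label{hlow}
h(x)\ge\big(\la/(M^2n)\big)^{1/(2\al+1)}\qquad\text{for all }x\in[0,1].
\end{equation}
The behavior of the posterior is decided by the sign of
\begin{equation}\label{Delta}
\Delta=\Delta(\al)=\gamma+\frac b2-1+(1+b)\al,\qquad\text{where }\gamma=\min(1,\log_2\Gamma).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Pi$ be the prior of Section \ref{sec:prior}, let $0<\al\le r+1$ and $M>0$, and assume $\Delta(\al)>0$. There exist $A,c>0$ such that, with $\veps_n$ as in \eqref{rate},
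\begin{equation}\label{main}
\sup_{f_0\in\cH^\al_M}\E\,\Pi\big[\|f-f_0\|_\infty>A\veps_n\given X\big]\le n^{-c}.
\end{equation}
Moreover, for each $f_0\in\cH^\al_M$, outside a set of expected posterior probability at most $n^{-c}$,
\begin{equation}\label{local}
|I|\ge \frac{h(x)}A\quad\text{and}\quad|P_I(x)-f_0(x)|\le A\sqrt{\frac{\log n}{nh(x)}}\qquad\text{for all leaves $I$ and all $x\in\bar I$}.
\end{equation}
\end{theorem}

The prior does not depend on $\al$ or $M$. When $\Gamma\ge2$, the condition $\Delta>0$ holds for all $\al$ and $b$. When $\al>1$, it holds for every prior of the form \eqref{pl}--\eqref{g}. At a point where $f_0$ has H\"older exponent $t(x)\le r+1$, the bound in \eqref{local} is of order at most $(\log n/n)^{t(x)/(2t(x)+1)}$. This is the local rate of \cite[Theorem 1]{rr} without its diverging factor.

\begin{extension}\label{ext}
The other leaf prior in \cite{cr} makes the (unbalanced) Haar coefficients standard normal. Equivalently, $r=0$ and the heights are independent $\mathcal N(0,1/|I|)$. Theorem \ref{thm:main} holds for this prior, with $b=0$ in \eqref{Delta}; see Section \ref{sec:end}.
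\end{extension}

\subsection{Lower Bound: the Threshold is Sharp}

\begin{theorem}\label{thm:low}
Let $r=0$, $0<\al\le1$ and $M>0$. Assume $\Delta(\al)\le0$ and put $s^*=(\al+\Delta)/(2\al+1)$.
\begin{enumerate}
\item[(i)] If $0<s<s^*$, then $\sup_{f_0\in\cH^\al_M}\E\,\Pi[\|f-f_0\|_\infty>n^{-s}\given X]\to0$.
\item[(ii)] If $s>s^*$ and $s\ge0$, then $\inf_{f_0\in\cH^\al_M}\E\,\Pi[\|f-f_0\|_\infty\le n^{-s}\given X]\to0$.
\end{enumerate}
\end{theorem}

Thus the minimax rate is missed by a power of $n$ whenever $\Delta<0$. The original prior of \cite{cgm98} has $\gamma=b=0$, so that $s^*=(2\al-1)/(2\al+1)$. Since $\Delta(\al)$ decreases to $\gamma+b/2-1$ as $\al\downarrow0$, the two theorems characterize adaptation.

\begin{corollary}
For $r=0$, the posterior contracts at the minimax supremum-norm rate over all the balls $\cH^\al_M$, $0<\al\le1$, if and only if $\log_2\Gamma+b/2\ge1$. This reads $\Gamma\ge\sqrt2$ for $g=n$, and $\Gamma\ge2$ for a fixed leaf variance.
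\end{corollary}

\subsection{Adaptive Honest Confidence Bands for $f_0$}

Let $r=0$. We use the self-similarity condition of \cite{cr,gn}. Fix $j_0$ and $\epsilon_0>0$, and let $K_j$ be the $L^2$--projection onto histograms with $2^j$ equal bins. The class $\cH_{SS}(\al,M,\epsilon_0)$ consists of those $f\in\cH^\al_M$ with $\|K_jf-f\|_\infty\ge\epsilon_02^{-j\al}$ for all $j\ge j_0$.

Let $\hat f$ be the pointwise posterior median. For $\tau\in(0,1)$, let $R_n$ be the smallest radius with $\Pi[\|f-\hat f\|_\infty\le R_n\given X]\ge1-\tau$.

\begin{theorem}\label{thm:band}
Let $r=0$ and $0<\al_1\le1$, with $\Delta(\al_1)>0$. There is a constant $L$ such that, uniformly over $\al\in[\al_1,1]$ and $f_0\in\cH_{SS}(\al,M,\epsilon_0)$,
\[
\PP\Big[\,\|f_0-\hat f\|_\infty\le LR_n\quad\text{and}\quad R_n\le L(\log n/n)^{\al/(2\al+1)}\Big]\to1 .
\]
\end{theorem}

The band of \cite[Theorem 3]{cr} has width $O_P(v_n\veps_n)$ with $v_n/\sqrt{\log n}\to\infty$. Here the width is $O_P(\veps_n)$. Inflation of credible sets is familiar from Gaussian priors \cite{svv,sv}. The constant $L$ depends on $(\al_1,M,\epsilon_0)$, and some dependence of adaptive bands on the self-similarity constant is unavoidable \cite{arm}.

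\subsection{Nonparametric Regression}

Let $Y_i=f_0(t_i)+\xi_i$, with independent standard normal errors and design points $t_1<\dots<t_n$ in $[0,1]$. Assume $t_j-t_i\le C(j-i+\log n)/n$ for all $i<j$. Take $r=0$ and split each node uniformly among the gaps between its design points.

\begin{corollary}
If $0<\al\le1$ and $\Delta(\al)>0$, then \eqref{main} holds in this model for the loss $\max_i|f(t_i)-f_0(t_i)|$.
\end{corollary}

\begin{proof}
Let $\tilde f_0$ equal $f_0(t_i)$ on $((i-1)/n,i/n]$. In model \eqref{model} with signal $\tilde f_0$, the variables $n\int_{(i-1)/n}^{i/n}dX$ are distributed as the $Y_i$ and give the same posterior. The design condition shows that $\tilde f_0$ satisfies \eqref{hlow} with a larger $M$. The proof of Theorem \ref{thm:main} uses only this bound and the boundedness of the signal.
\end{proof}

\section{Discussion}\label{sec:disc}

A dyadic tree may need of the order of $\log n$ splits to reach a local feature, and each costs a power of $n$. This is the source of the extra logarithm in \cite{cr}. With free splits, two cuts isolate any feature. The price is that very short leaves become possible. Informally, a tree with $K=n^{1/(2\al+1)}$ leaves has split probabilities summing to $K^{1-\gamma}$ over its leaves, and a spurious split has a Bayes factor of about $(gn/K)^{-1/2}$. The product is $n^{-\Delta/(2\al+1)}$, which explains the threshold.

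At $\Delta=0$ we obtain the minimax exponent, but we do not decide whether the exact rate holds. The lower bound and the bands are proved for histograms only. All our arguments use the linear order of the knots, and they do not cover several predictors or sums of trees.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

After some preparation, we show that long leaves are estimated accurately (Section \ref{sec:acc}) and that knots are rarely crowded (Section \ref{sec:crowd}). We then rule out short leaves (Section \ref{sec:short}). Put
\[
h_*=n^{-1/(2\al+1)},\qquad m=nh_*,\qquad U(x)=\{y\in[0,1]:|y-x|<h(x)\}.
\]
Until Section \ref{sec:end} we assume only $\|f_0\|_\infty\le M$ and $\inf_xh(x)\ge h_*$. In particular, $\Delta$ may have either sign.

\subsection{Likelihood and Noise}\label{sec:lik}

For $S\subset[0,1]$, let $\ell_S(f)=\sqrt n\int_S(f-f_0)\,dB-\frac n2\|f-f_0\|_S^2$. The posterior is proportional to $e^{\ell(f)}\Pi(df)$, where $\ell=\ell_{[0,1]}$. For a cell $J$, let $\chi_J$ be the squared norm of the projection of $dB$ onto the span of $f_0$ and the polynomials in $L^2(J)$. It is chi-square with at most $r+2$ degrees of freedom, and disjoint cells give independent variables. For every polynomial $P$,
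\begin{equation}\label{lik}
|\ell_J(P)+D^2/2|\le D\sqrt{\chi_J},\qquad\text{where }D=\sqrt n\,\|P-f_0\|_J .
\end{equation}
With $C_0=4r+20$, let $\cA$ be the event
\begin{equation}\label{event}
\sum_{i=1}^k\chi_{J_i}\le C_0\Big(\la+\sum_{i=1}^k\log(2n_i)\Big)\qquad\text{for every run }J_1,\dots,J_k .
\end{equation}
We have $\E e^{\chi_J/4}\le2^{(r+2)/2}$ and $\sum_{j\ge1}2^{(r+2)/2}(2j)^{-r-3}<1/2$. Hence the sum over all runs of $\prod_ie^{\chi_{J_i}/4}(2n_i)^{-r-3}$ has expectation at most $n$. If this sum is at most $n^5$, then \eqref{event} holds. So $\PP(\cA^c)\le n^{-4}$. On $\cA$, every cell has $\chi_J\le3C_0\la$.

Let $X_J$ be the polynomial maximizing $\ell_J$, and let $f_J$ be the projection of $f_0$ onto polynomials in $L^2(J)$. Then $n\|X_J-f_J\|_J^2\le\chi_J$ and $G_J:=\ell_J(X_J)\le\chi_J/2$. Since $\ell_J(P)=G_J-\frac n2\|P-X_J\|_J^2$, every run with union $I$ satisfies
\begin{equation}\label{gain}
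\sum_iG_{J_i}-G_I=\frac n2\sum_i\|X_{J_i}-X_I\|^2_{J_i}.
\end{equation}
The posterior mass of $\cP$ is proportional to $\pi(\cP)\prod_{I\in\cP}\Lambda(I)$, where $\Lambda(J)$ is the prior mean of $e^{\ell_J(P_J)}$. Gaussian integration gives
\begin{equation}\label{marg}
\Lambda(J)=(1+gn_J)^{-\frac{r+1}2}e^{G_J-S_J},\qquad S_J=\frac{n\|X_J\|_J^2}{2(1+gn_J)}\le\frac{M^2+\chi_J/n_J}g .
\end{equation}
In particular, $n^{-C}e^{G_J}\le\Lambda(J)\le e^{G_J}$ on $\cA$. For $0<\eta\le1/4$, define
\[
\Lambda_\eta(J)=(gn_J)^{-1/2}(2n_J)^\eta e^{(1/2-\eta/C_0)\chi_J}.
\]
By \eqref{event}, \eqref{marg} and the chi-square moment generating function, every run and every cell satisfy
\begin{equation}\label{trunc}
\prod_i\Lambda(J_i)\le n^\eta\prod_i\Lambda_\eta(J_i)\ \text{ on }\cA,\qquad\E\Lambda_\eta(J)\le C_\eta\,g^{-1/2}n_J^{\eta-1/2}.
\end{equation}

When $a=1$, and so $r=0$, the trivial partition has no mass. It is convenient to give it the mass $(ng)^{-1/2}$, leaving the other masses unchanged. Every two-leaf partition has mass at least $c/n$. By \eqref{gain} and \eqref{marg}, on $\cA$,
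\[
\Lambda((0,t])\Lambda((t,1])\ge c(ng)^{-1/2}\Lambda((0,1])\qquad\text{for grid points }t\in[1/3,2/3].
\]
So on $\cA$ the change multiplies the normalizing constant by at most $C$, and the original posterior is at most $C$ times the new one. It therefore suffices to treat the modified prior, which we do in this section and in Section \ref{sec:lemmata}.

\subsection{Prior Mass of Neighboring Partitions}

For a leaf $I$ of a nontrivial partition $\cP$, let $\omega(\cP,I)\le1$ be the conditional prior mean of $p_{d(I)}$ given $\cP$. For the trivial partition, set $\omega(\cP,I)=1/\pi(\cP)$, which lies in $[1,\sqrt{ng}]$. The next two lemmata are proved in Section \ref{sec:lemmata}.

\begin{lemma}[Adding a knot]\label{lem:add}
Let $I$ be a leaf of a partition $\cP$ with $K$ leaves.
\begin{enumerate}
\item[(i)] If $\cP'$ is obtained by cutting $I$ into two cells, then $\pi(\cP')\ge c\,\pi(\cP)\,\omega(\cP,I)/n_I$.
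\item[(ii)] We have $\omega(\cP,I)\ge n^{-C}$.
\item[(iii)] Let $K\ge2$. The sum of $\omega(\cP,\cdot)$ over any $k\ge1$ leaves is at most $k^{1-\gamma}$. If $\Gamma\le2$, its sum over all leaves is at least $K^{1-\gamma}e^{-C\sqrt\la}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Erasing knots]\label{lem:del}
There are constants $c_k$, with $c_k^{1/k}\to0$, for which the following holds. Let $J_1,\dots,J_k$ be a run of leaves of $\cP$ with union $J\ne(0,1]$.
\begin{enumerate}
\item[(i)] If $\cP'$ is obtained by merging the run into $J$, then $\pi(\cP)\le c_k\,\pi(\cP')\,n_J/\prod_in_i$.
\item[(ii)] Suppose that every leaf adjacent to $J$ has length at least $|J|$. For a knot $t$ of the run, let $\cP^t$ be obtained by erasing the other knots of the run. Then
\[
\pi(\cP)\le c_k\,\frac{\min_in_i}{\prod_in_i}\,\sum_t\pi(\cP^t)\sum_{I}\frac{\omega(\cP^t,I)}{n_I}.
\]
Here $t$ ranges over the choices that erase neither $0$ nor $1$, and $I$ ranges over the leaves of $\cP^t$ with endpoint $t$.
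\end{enumerate}
\end{lemma}

\subsection{Posterior Concentration on Long Leaves}\label{sec:acc}

Given $A_0\ge1$, let $\cE$ be the set of draws with the following property. For every $x\in[0,1]$, every leaf $I$ and every cell $J\subset I\cap U(x)$,
\begin{equation}\label{acc}
|P_I(y)-f_0(y)|\le A_0\sqrt{\la/n_J}\qquad\text{for all }y\in U(x)\text{ with }\operatorname{dist}(y,J)\le|J| .
\end{equation}
If $x\in\bar I$, we can choose $J$ with $x\in\bar J$ and $|J|\ge\min(|I|,h(x))/2$. Thus, on $\cE$,
\begin{equation}\label{acc2}
|P_I(x)-f_0(x)|\le A_0\sqrt{\frac{2\la}{n\min(|I|,h(x))}}\qquad\text{for all leaves $I$ and all }x\in\bar I .
\end{equation}

\begin{lemma}\label{lem:acc}
For $A_0$ large enough, $\E\,\Pi[\cE^c\given X]\le2n^{-4}$.
\end{lemma}

\begin{proof}
Work on $\cA$ and fix cells $J\subset I$. In any partition that has $I$ as a leaf, add the endpoints of $J$ as knots. This map is injective. By Lemma \ref{lem:add}(i)--(ii), \eqref{gain} and \eqref{marg}, it multiplies the posterior mass by at least $n^{-C}\exp(n\|X_J-X_I\|_J^2/2)$. There are at most $n^4$ pairs $(I,J)$. So, with posterior probability at least $1-n^{-5}$, we have $n\|X_J-X_I\|_J^2\le C\la$ for all leaves $I$ and all cells $J\subset I$.

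Given $\cP$ and $X$, the polynomial $P_I$ is Gaussian in $L^2(I)$, with mean $\mu_I=gn_IX_I/(1+gn_I)$ and coordinate variances at most $1/n$. Also $n\|\mu_I-X_I\|_I^2\le2S_I\le C\la$. Hence $n\|P_I-X_I\|_I^2\le C\la$ for all leaves, with conditional probability at least $1-n^{-5}$.

Suppose both conclusions hold, and let $J\subset I\cap U(x)$. By \eqref{band}, $n\|f_J-Q_x\|_J^2\le n\|f_0-Q_x\|_J^2\le2\la$. The triangle inequality through $X_I$, $X_J$ and $f_J$ gives $n\|P_I-Q_x\|_J^2\le C\la$. By equivalence of norms on polynomials, $|P_I-Q_x|\le C\sqrt{\la/n_J}$ within distance $|J|$ of $J$. Using \eqref{band} again, with $|J|\le2h(x)$, we obtain \eqref{acc}.
\end{proof}

\subsection{Posterior Probability of Crowded Knots}\label{sec:crowd}

Given an integer $N\ge1$, call a partition \emph{crowded} if some $U(x)$ contains $N+1$ knots at mutual distances at least $\sqrt m/n$.

\begin{lemma}\label{lem:crowd}
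For $N$ large enough, $\E\,\Pi[\cP\text{ is crowded}\given X]\le2n^{-4}$.
\end{lemma}

\begin{proof}
The leaves between the first and the last of these knots form a run $J_1,\dots,J_k$ with union $J\subset U(x)$. It consists of $N$ sub-runs, each with $\prod(2n_i)\ge\sum n_i\ge\sqrt m$. Hence $\prod_{i\le k}(2n_i)\ge m^{N/2}$.

On $\cA$, \eqref{lik} gives $G_J\ge\ell_J(Q_x)\ge-C\la$, so $\Lambda(J)\ge n^{-C}$. Merging a fixed run is an injective map. By Lemma \ref{lem:del}(i) and \eqref{trunc} with $\eta=1/4$, each fixed run of this kind satisfies
\[
\E\big\{\mathbf 1_\cA\,\Pi[J_1,\dots,J_k\text{ are leaves}\given X]\big\}\le n^Cc_kC^k\prod_in_i^{-5/4}\le n^Cm^{-N/16}c_k(2C)^k\prod_in_i^{-9/8},
\]
where $C$ does not depend on $N$. Sum over the starting point, the $n_i$ and $k$. Since $c_k^{1/k}\to0$, the total is at most $C'n^{C+1}m^{-N/16}$. This is below $n^{-4}$ for large $N$, because $m$ is a positive power of $n$.
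\end{proof}

\subsection{Posterior Probability of Short Leaves}\label{sec:short}

Fix $A_0$ and $N$ as above, and let $\sigma=\min\{\al/(2\al+1),1/(4r+8)\}$.

\begin{proposition}\label{prop:short}
For every $0<\eta\le\sigma/12$ there exist $z_0,C>0$ such that, for all $0<z\le z_0$,
\[
\E\,\Pi\big[|I|\le zh(y)\text{ for some leaf $I$ and }y\in\bar I\given X\big]\le C\sqrt z\,n^{6\eta}\Big(n^{-\frac\Delta{2\al+1}}+n^{-\frac1{4r+8}}\Big)+Cn^{-3}.
\]
\end{proposition}

\begin{proof}
Constants may now depend on $\eta$. By \eqref{lik}, we can choose $0<\delta\le1/8$ such that, on $\cA$, all cells $J$ and polynomials $P$ satisfy
\begin{equation}\label{delta}
n\|P-f_0\|_J^2\le8A_0^2\delta\la\quad\Longrightarrow\quad|\ell_J(P)|\le\eta\la/2 .
\end{equation}
Put $i^*=1+(2N+1)(\lceil8/\sigma\rceil+1)$ and $c_*=\delta^{i^*}$.

\smallskip
\emph{Step 1: nested windows.} Fix $x\in[0,1]$. For $1\le i\le i^*$, let $\rho_i=\delta^ih(x)$, and let $W_i$ be the convex hull of the grid points within distance $\rho_i$ of $x$. For $0<z\le1$, define
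\[
\beta_i(z)=\E\,\Pi[W_i\text{ contains a leaf of length at most }zh(x)\given X].
\]
This is nonincreasing in $i$. For $z=1$, the event simply says that $W_i$ contains at least two knots. Define also
\[
\Phi_x(f)=\sqrt{\frac{nh(x)}g}\,\sum_I\frac{\omega(\cP,I)}{n_I},\qquad\phi(x)=\E\int\Phi_x\,d\Pi[\,\cdot\given X],
\]
where the sum is over leaves with $|I|\ge c_*h(x)$ and an endpoint in $W_1$. The number of such leaves is bounded. Hence $\Phi_x\le Cm^{-1/2}$ for nontrivial partitions, while $\Phi_x\le h(x)^{1/2}$ for the trivial one. In all cases $\Phi_x\le Cn^{-\sigma}$.

Fix $2\le j\le i^*$ and write $W=W_j$. Let $f\in\cE$, and let $I$ be a leaf whose closure meets $W$ and which has an endpoint outside $W_{j-1}$. Then $\bar I$ contains one of the two segments $x\pm[\rho_j,\rho_{j-1}]$. This segment contains a cell $J$ with $|J|\ge\rho_{j-1}/2$ such that all of $W$ is within distance $|J|$ of $J$. By \eqref{acc},
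\begin{equation}\label{fit}
|I|\ge7\rho_j\qquad\text{and}\qquad n\|P_I-f_0\|_W^2\le4A_0^2\delta\la .
\end{equation}
Let $\cG$ be the set of draws that have at most one knot in $W$ and satisfy $n\|f-f_0\|_W^2\le8A_0^2\delta\la$. It has positive prior mass, since it contains the one-leaf draws close to $Q_x$. By \eqref{fit}, it contains every $f\in\cE$ with at most one knot in $W_{j-1}$. Together with \eqref{delta} and Lemma \ref{lem:acc}, this gives
\begin{equation}\label{G}
\sup_{f\in\cG}|\ell_W(f)|\le\eta\la\ \text{ on }\cA,\qquad\E\,\Pi[\cG^c\given X]\le\beta_{j-1}(1)+2n^{-4}.
\end{equation}

\smallskip
\emph{Step 2: collapsing an isolated group of knots.} Let $\cB_j$ be the set of $f\in\cE$ that have no knot in $W_{j-1}\setminus W$ and have a leaf of length at most $zh(x)$ inside $W$. For such $f$, the leaves inside $W$ form a run $J_1,\dots,J_k$. The one or two leaves adjacent to the run satisfy \eqref{fit}. By \eqref{delta}, on $\cA$,
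\[
e^{\ell(f)}\le n^\eta\,e^{\ell_{W^c}(f)}\prod_ie^{\ell_{J_i}(P_{J_i})}.
\]
Integrate out the $P_{J_i}$, apply \eqref{trunc}, and bound $\pi(\cP)$ by Lemma \ref{lem:del}(ii).

To the term indexed by $t$ we attach the draw $f^t$, with partition $\cP^t$, obtained by extending the polynomials of the adjacent leaves up to $t$. It agrees with $f$ outside $W$, and it lies in $\cG$ by \eqref{fit}. The pair formed by $f^t$ and the run determines $\cP$ and all the polynomials that were not integrated out.

An adjacent leaf $I$ is extended to a leaf $I'$ with $|I'|\le2|I|$. The norms of $L^2(I,dx/|I|)$ and $L^2(I',dx/|I'|)$ are then uniformly equivalent on polynomials. Moreover, $\sup_I|P_I|\le M+1$ by \eqref{acc2}, and $g\ge g_0$. So the prior density of $P_I$ as a polynomial on $I$ is at most $C$ times its prior density as a polynomial on $I'$. Therefore, on $\cA$,
\begin{equation}\label{collapse}
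\int_{\cB_j}e^{\ell}\,d\Pi\le Cn^{2\eta}\int_\cG e^{\ell_{W^c}(f)}\sum_{(t,I)}\frac{\omega(\cP,I)}{n_I}\,\Xi(t)\,\Pi(df).
\end{equation}
On the right, $\cP$ is the partition of $f$, the point $t$ is its knot in $W$ if there is one, and $I$ is a leaf with endpoint $t$ and $|I|\ge c_*h(x)$. The last factor is
\[
\Xi(t)=\sum c_k\,\frac{\min_in_i}{\prod_in_i}\prod_i\Lambda_\eta(J_i),
\]
where the sum is over the runs inside $W$ that have $t$ as a knot and satisfy $\min_in_i\le znh(x)$.

There are $k+1$ positions for $t$ in the run and $k$ positions for its shortest cell. By \eqref{trunc} and $c_k^{1/k}\to0$,
\begin{equation}\label{Xi}
\E\,\Xi(t)\le g^{-1/2}\sum_{k\ge1}k(k+1)c_kC^k\Big(\sum_{l\ge1}l^{\eta-3/2}\Big)^{k-1}\sum_{l\le znh(x)}l^{\eta-1/2}\le Cn^\eta\sqrt{\frac{znh(x)}g}.
\end{equation}

\smallskip
\emph{Step 3: leaving the window out.} Let $\Pi^\circ$ be the probability measure proportional to $\mathbf 1_\cG\,e^{\ell_{W^c}}d\Pi$. The set $\cG$ is not random, so $\Pi^\circ$ depends only on the noise outside $W$. It is therefore independent of the variables $\Xi(t)$. By \eqref{G}, $\int e^\ell d\Pi\ge n^{-\eta}\int_\cG e^{\ell_{W^c}}d\Pi$ on $\cA$. Divide \eqref{collapse} by this bound, take expectations and use \eqref{Xi}. We obtain
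\[
\E\,\Pi[\cB_j\given X]\le Cn^{4\eta}\sqrt z\;\E\int\Phi_x\,d\Pi^\circ+n^{-4}.
\]
On the event $\cA\cap\{\Pi[\cG\given X]\ge1/2\}$, \eqref{G} gives $\Pi^\circ\le2n^{2\eta}\,\Pi[\,\cdot\given X]$. By \eqref{G} and Markov's inequality, the complement of this event has probability at most $2\beta_{j-1}(1)+5n^{-4}$. There we use $\Phi_x\le Cn^{-\sigma}$. Since $4\eta\le\sigma/3$,
\begin{equation}\label{Bj}
\E\,\Pi[\cB_j\given X]\le C\sqrt z\,\big(n^{6\eta}\phi(x)+n^{-2\sigma/3}\beta_{j-1}(1)\big)+Cn^{-4}.
\end{equation}

\smallskip
\emph{Step 4: iteration.} Let $1\le i\le i^*-2N-1$, and consider the sets $W_{j-1}\setminus W_j$ for $i<j\le i+2N+1$. Suppose each contains a knot. Taking every other one, we get $N+1$ knots in $U(x)$ at mutual distances at least $c_*h(x)\ge\sqrt m/n$, so the partition is crowded.

Hence a draw in $\cE$ that is not crowded, and has a leaf of length at most $zh(x)$ inside $W_{i+2N+1}$, lies in $\cB_j$ for one of these $j$. Lemmata \ref{lem:acc} and \ref{lem:crowd} and \eqref{Bj} give
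\[
\beta_{i+2N+1}(z)\le\sqrt z\,\big(Cn^{6\eta}\phi(x)+n^{-\sigma/2}\beta_i(1)\big)+Cn^{-4}.
\]
Starting from $\beta_1(1)\le1$, apply this $\lceil8/\sigma\rceil$ times with $z=1$ and once more with general $z$. The result is
\begin{equation}\label{beta}
\beta_{i^*}(z)\le C\sqrt z\,n^{6\eta}\phi(x)+Cn^{-4}.
\end{equation}

\smallskip
\emph{Step 5: integration over $x$.} We use the measure $\mu(dx)=dx/h(x)$ on $[0,1]$, whose total mass is at most $n$. Since $h$ is $1$--Lipschitz, $\mu\{x:|x-t|\le\delta h(x)\}\le8\delta\le1$ for every $t$. At most $1/(c_*h_*)$ leaves have length $c_*h_*$ or more. For a nontrivial partition, Lemma \ref{lem:add}(iii) therefore gives
\[
\int\Phi_x(f)\,\mu(dx)\le\frac C{\sqrt{gm}}\sum_{|I|\ge c_*h_*}\omega(\cP,I)\le\frac{Ch_*^{\gamma-1}}{\sqrt{gm}}\le Cn^{-\Delta/(2\al+1)}.
\]
For the trivial partition the integral is at most $2n^{-1/(4r+8)}$. The sum of these two bounds dominates $\int\phi\,d\mu$.

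Finally, let $z\le z_0=c_*/4$, and suppose $|I|\le zh(y)$ for a leaf $I$ and some $y\in\bar I$. Every $x$ with $|x-y|\le c_*h(y)/4$ has $h(y)/2\le h(x)\le2h(y)$. For such $x$, the leaf $I$ lies in the window $W_{i^*}$ around $x$, and $|I|\le2zh(x)$. These points have $\mu$--measure at least $c_*/8$. The proposition follows by integrating \eqref{beta}, with $2z$ in place of $z$, against $\mu$.
\end{proof}

\subsection{Supremum-norm Convergence Rate}\label{sec:end}

Assume $\Delta>0$. Apply Proposition \ref{prop:short} with $\eta=\frac1{12}\min\{\sigma,\Delta/(2\al+1)\}$ and $z=z_0$. Outside a set of expected posterior probability $n^{-c}$, the draw lies in $\cE$ and $|I|>z_0h(x)$ for all leaves $I$ and all $x\in\bar I$. Then \eqref{acc2} gives \eqref{local}, and \eqref{hlow} gives \eqref{main}. \qed

\smallskip
For Extension \ref{ext}, formula \eqref{marg} and the conditional law in Lemma \ref{lem:acc} hold with $1/|J|\in[1,n]$ in place of $g$. All the inequalities derived from them then hold with $g=1$. The only other use of the leaf prior is the density comparison in Step 2. It remains valid, since the two variances are at least $1$ and within a factor $2$ of each other.

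\appendix
\section*{Supplement}

\section{Basic Lemmata}\label{sec:lemmata}

By \eqref{pl}, $p_l$ decreases to $0$ and $p_1<1$. The ratio $p_{l-1}/p_l$ is nonincreasing in $l$ and lies in $[\Gamma,2^\kappa\Gamma]$.

\subsection{Proof of Lemma \ref{lem:add}}

For the trivial partition, (i) and (ii) follow from the definition of $\omega$. So let $K\ge2$.

\smallskip
(i) Splitting the leaf $I$ of a tree multiplies its probability by at least $(1-p_1)^2p_{d(I)}/n_I$. Sum over the trees that yield $\cP$.

\smallskip
(ii) If $\Gamma=1$, it suffices to note that $d(I)<n$. Let $\Gamma>1$, and choose $\theta>0$ with $\Gamma^{3/4-\theta}(2^\kappa\Gamma)^{-\theta}\ge\Gamma^{1/2}$. Call a node $v$ \emph{lopsided} if it has $k\ge C_1\la$ leaves below it and one of its great-grandchildren $v'$ carries at least $(1-\theta)k$ of them.

Four subtrees hang from the three nodes leading from $v$ to $v'$. Their roots have relative depths $1,2,3,3$, and $v'$ is one of these roots. Rearrange the three nodes so that all four roots have relative depth $2$, in the same left-to-right order. The partition is unchanged, and the probability changes as follows.
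\begin{itemize}
\item The three rearranged nodes contribute a factor at least $n^{-2}$.
\item Each internal node of the subtree at $v'$ moves up and gains a factor at least $\Gamma$.
\item The other three subtrees have fewer than $\theta k$ internal nodes. Each loses at most a factor $2^\kappa\Gamma$.
\item The leaves contribute at least $c\,\Gamma^{-k/4}$, since all but boundedly many have $1-p_d\ge\Gamma^{-1/4}$.
\end{itemize}
The probability is thus multiplied by at least $cn^{-2}\Gamma^{k/2}$, which exceeds $n^2$ for large $C_1$. A tree has at most $4n$ preimages, given by the choice of $v$ and of one of four shapes. Hence, given $\cP$, a lopsided node exists with probability at most $4/n$.

Suppose there is none. Along any path, the number of leaves below the current node shrinks by a factor $1-\theta$ every three steps, until it is less than $C_1\la$. At most $C_1\la$ steps then remain. So the depth is at most $C\la$, and $p_{d(I)}\ge n^{-C'}$. This proves (ii).

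\smallskip
(iii) The upper bound follows from $p_d\le2^{-\gamma d}$, Kraft's identity $\sum_I2^{-d(I)}=1$ and concavity of $u\mapsto u^\gamma$.

For the lower bound, let $T_0$ maximize $w$ among the trees that yield $\cP$. Group the leaves into $\lceil K/k\rceil$ blocks of at most $k=\lceil\sqrt\la\rceil$ consecutive leaves. Build a tree $T_1$ as follows. First separate the blocks by a tree of depth at most $\lceil\log_2K\rceil$. Then, inside each block, always cut at the available knot that is highest in $T_0$.

The first stage uses at most $K/k$ splits. In the second stage, the node split at a given knot is contained in the node split at that knot in $T_0$. Hence $w(T_1)\ge n^{-K/k}w(T_0)$. As $T_1$ has depth at most $\lceil\log_2K\rceil+k$,
\[
\pi(\cP)\ge q(T_1)w(T_1)\ge y^Kw(T_0),\qquad\text{where }y=K^{-\gamma}e^{-C\sqrt\la}.
\]
At most $4^K$ trees yield $\cP$. So, given $\cP$, we have $\prod_{T_{int}}p_{d(v)}\ge(y/8)^K$ with probability at least $1/2$. Every node except the root is one of the two children of an internal node, which gives
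\[
\prod_{I\in T_{ext}}p_{d(I)}=p_0\prod_{v\in T_{int}}\frac{p_{d(v)+1}^2}{p_{d(v)}}\ge c^K\prod_{v\in T_{int}}p_{d(v)}.
\]
By the arithmetic--geometric mean inequality, $\sum_Ip_{d(I)}\ge cKy/8$ with conditional probability at least $1/2$. \qed

\subsection{Proof of Lemma \ref{lem:del}}

\emph{Exponential clocks.} Let $\cP$ have leaves $I_1,\dots,I_K$, from left to right. Attach marks $u_0,\dots,u_K$ to its knots, with $u_0=u_K=0$ and the others positive and distinct. Let $T(u)$ be the tree that always cuts at the interior knot with the smallest mark. We claim that
\begin{equation}\label{clock}
\pi(\cP)=\int_{(0,\infty)^{K-1}}q(T(u))\,e^{-V(u)}du,\qquad V(u)=\sum_{l=1}^{K-1}u_l+\sum_{l=1}^K(n_{I_l}-1)\max(u_{l-1},u_l).
\end{equation}
Indeed, give the interior grid points independent standard exponential clocks, and cut every cell at its earliest clock. The successive cuts are uniform, so all the cuts of a tree $T$ occur with probability $w(T)$. This happens exactly when the clocks $u$ at the knots satisfy $T(u)=T$ and every other clock is later than both marks of its leaf. So $w(T)$ is the integral of $e^{-V}$ over $\{T(u)=T\}$, and \eqref{clock} follows.

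\smallskip
\emph{Deleting one mark.} Suppose a mark exceeds a neighboring mark. Then the leaf between them is a child of the node $v$ that carries the larger mark. Deleting this mark from the sequence changes the shape $T$ into the shape $T'$ in which $v$ and that leaf are removed and the other subtree of $v$ moves up one level. View $q$ as a function of the shape and of the set of leaves that are exempt from the factor $1-p_d$. If the remaining leaves keep their status and $T'$ has at least two leaves, then
\begin{equation}\label{contract}
q(T)\le C\,p_{d(v)}\,q(T').
\end{equation}
To see this, consider the contribution of the moved subtree to $q(T)/q(T')$. An internal node of depth $d$ in $T$ contributes $p_d/p_{d-1}\le1$. A leaf has depth $d\ge2$ and contributes at most $(1-p_d)/(1-p_{d-1})\le1/(1-p_1)$. This last bound suffices if the subtree is a single leaf, and also for the boundedly many leaves with $p_{d-1}>1/3$. For any other leaf,
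\[
\log\frac{1-p_d}{1-p_{d-1}}\le\frac{p_{d-1}}{1-p_{d-1}}\Big(1-\frac{p_d}{p_{d-1}}\Big)\le\frac12\log\frac{p_{d-1}}{p_d}\le\frac12\log\frac{p_{d-2}}{p_{d-1}}.
\]
Its parent contributes $p_{d-1}/p_{d-2}$, which compensates for two such leaves. This proves \eqref{contract}.

\smallskip
\emph{Proof of (i).} We may assume $k\ge2$. Let $y_0,\dots,y_k$ be the marks of the run. Restrict \eqref{clock} to the region where the two smallest are $y_i$ and $y_j$, with $i<j$, and put $y^*=\max(y_i,y_j)$. Define marks $u'$ for $\cP'$ by placing $y_i$ at the left end of $J$ and $y_j$ at its right end. The marks outside the run are kept. A mark $0$ at the boundary stays in place, since it is one of the two smallest.

We have $y_i\le y_0$ and $y_j\le y_k$, so the terms of $V$ for the leaves adjacent to $J$ do not increase. Let $V'$ be the function in \eqref{clock} for $\cP'$. Using $n_J-1=(k-1)+\sum_l(n_l-1)$,
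\begin{align*}
V(u)-V'(u')&\ge\sum_{l\ne i,j}(y_l-y^*)+\sum_{l=1}^k(n_l-1)\big(\max(y_{l-1},y_l)-y^*\big)\\
&\ge\sum_{l<i}n_{l+1}(y_l-y^*)+\sum_{l>i,\ l\ne j}n_l(y_l-y^*).
\end{align*}
Here we dropped the term of $J_j$, which is nonnegative. Integrating $e^{-V(u)}$ over the deleted marks, each in $(y^*,\infty)$, therefore gives at most
\begin{equation}\label{integ}
e^{-V'(u')}\prod_{l\ne j}n_l^{-1}.
\end{equation}

Next we compare the factors $q$. Making $J_1,\dots,J_k$ non-exempt costs at most $(1-p_1)^{-k}$. Now delete the $k-1$ marks in decreasing order. Each exceeds a neighbor within the run, so \eqref{contract} applies and removes a leaf of the run. A deletion moves only nodes with larger marks, so each node still has its original depth when it is deleted. Among distinct nodes of a binary tree, the $l$th shallowest has depth at least $\lfloor\log_2l\rfloor$. Hence
\[
q(T(u))\le C^k\Big(\prod_{l=1}^{k-1}p_{\lfloor\log_2l\rfloor}\Big)\,q(T(u')).
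\]
Combine this with \eqref{integ}, integrate over $u'$ and sum over $i<j$. We obtain (i) with $c_k=kC^k\prod_{l<k}p_{\lfloor\log_2l\rfloor}$. Since $p_l\to0$, we have $c_k^{1/k}\to0$.

\smallskip
\emph{Absorbing one leaf.} Let $J'$ be a leaf of a nontrivial partition $\cP$. For a leaf $I$ adjacent to $J'$, let $\cP_I$ be obtained by merging the two. We claim that
\begin{equation}\label{absorb}
\pi(\cP)\le C\sum_{I\text{ adjacent to }J'}\pi(\cP_I)\,\frac{\omega(\cP_I,I\cup J')}{n_I}.
\end{equation}
If $\cP$ has two leaves, this holds because $\pi(\cP)\le1/(n-1)$. Otherwise, split \eqref{clock} according to which endpoint of $J'$ has the larger mark. By symmetry, consider the left one. This endpoint is not $0$, so $J'$ has a left neighbor $I$. Apply the previous argument to the run $(I,J')$, whose marks satisfy $y_1>y_2$. Then $j=2$, and the product in \eqref{integ} is $1/n_I$.

If $y_1$ is the deleted mark, the merged leaf takes the place of the deleted node. If $y_0$ is deleted, the merged leaf is a child of the node marked $y_1$, which was a strict ancestor of the deleted node. In both cases the depth of the merged leaf in $T(u')$ is at most that of the deleted node. So \eqref{contract} gives $q(T(u))\le Cp_{d(I\cup J')}q(T(u'))$. Integrating over $u'$ proves \eqref{absorb}.

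\smallskip
\emph{Proof of (ii).} Let $J_i$ be a shortest cell of the run. By (i), merge the cells to its left into one cell $L$ and those to its right into one cell $R$. This costs a factor $c_{i-1}c_{k-i}\,n_Ln_R/\prod_{l\ne i}n_l$. If a side is empty, its two factors are read as $1$.

If both $L$ and $R$ are present, apply \eqref{absorb} to $J_i$. It joins $L$, with a factor $C/n_L$, or $R$, with a factor $C/n_R$. If two cells now remain, or there were two to begin with, one contains $J_i$ and the other is, say, $R$. Apply \eqref{absorb} to the former. It joins $R$ or a leaf adjacent to $J$, and the factor is at most $C/n_R$ in both cases. In these steps the resulting partitions are nontrivial, so we have bounded $\omega$ by $1$. The factor $n_Ln_R$ is now cancelled.

One cell $J'\subset J$ remains, and its neighbors are at least as long as it is. Apply \eqref{absorb} to $J'$, using $1/n_I\le2/n_{I\cup J'}$. The resulting partition is $\cP^t$, where $t$ is the surviving endpoint of $J'$, and $I\cup J'$ has endpoint $t$. There are at most eight branches in all. This proves (ii) with the constant $C\max_ic_{i-1}c_{k-i}$, whose $k$th root also tends to $0$. We enlarge $c_k$ accordingly. \qed

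\section{Remaining Proofs for Section \ref{sec:results}}

From here on, $\Pi$ is the unmodified prior. Lemma \ref{lem:acc} and Proposition \ref{prop:short} hold for it up to constant factors, as explained in Section \ref{sec:lik}.

\subsection{Proof of Theorem \ref{thm:low}: Exact Exponent}

(i) Apply Proposition \ref{prop:short} with $z=n^{2\Delta/(2\al+1)-14\eta}$. The bound is $O(n^{-\eta})$. Hence, with expected posterior probability tending to $1$, the draw lies in $\cE$ and all leaves have $n_I\ge zm=n^{2s^*-14\eta}$. Then \eqref{acc2} gives $\|f-f_0\|_\infty\le C\sqrt\la\,n^{-s^*+7\eta}$. Take $\eta$ small.

\smallskip
(ii) Note that $\Delta\le0$ forces $\gamma<1$. Put $H=\la h_*$ and $f_0(x)=(M/10)H^\al\sin(2\pi x/H)$, which lies in $\cH^\al_M$. On a leaf of length at least $H$, every constant is at distance at least $MH^\al/10$ from $f_0$. On $\cE$, \eqref{acc2} and \eqref{hlow} bound this distance by $C\veps_n=o(H^\al)$. So all leaves are shorter than $H$ on $\cE$.

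Put $\zeta=n^{-s}\le1$ and $\nu=\lceil\zeta^{-2}\rceil$. Given $\cP$ and $X$, the heights are independent and Gaussian. Those with $n_I\le\nu$ have standard deviation at least $c\zeta$. If there are more than $\la$ of them, the event $\|f-f_0\|_\infty\le\zeta$ has conditional probability at most $(1-c')^\la$, which tends to $0$.

It remains to treat the set $F$ of draws with $\|f-f_0\|_\infty\le\zeta$, all leaves shorter than $H$, and at most $\la$ leaves with $n_I\le\nu$. Take $f\in F$, a leaf $I$ with $n_I>\nu$, and $1\le j\le\nu$. Cut off the leftmost cell $J\subset I$ with $n_J=j$, and give it a height in $(P_I+3\zeta,P_I+4\zeta]$. In the new draw, $J$ is the only leaf on which the error exceeds $\zeta$. So the new draw determines $f$, $I$ and $j$.

The new height ranges over a set of prior probability at least $c\zeta/\sqrt g$. The old and new errors on $J$ are at most $5\zeta$, and $\nu\zeta^2\le2$. By \eqref{lik}, the likelihood is multiplied by at least $e^{-C\sqrt\la}$ on $\cA$. Every $f\in F$ has at least $1/H$ leaves. Summing over $I$ and $j$ with Lemma \ref{lem:add}(i) and (iii), we find that on $\cA$
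\[
1\ge\Pi[F\given X]\;e^{-C\sqrt\la}\,\big(H^{\gamma-1}e^{-C\sqrt\la}-\la\big)\,\frac\nu{nH}\,\frac\zeta{\sqrt g}\ge\Pi[F\given X]\;n^{s-s^*-o(1)}.
\]
Since $s>s^*$, we conclude that $\E\,\Pi[F\given X]\to0$. \qed

\subsection{Proof of Theorem \ref{thm:band}: Confidence Bands}

All bounds below are uniform over $\al\in[\al_1,1]$ and $f_0$. Let $\cC$ be the set of draws with $\|f-f_0\|_\infty\le A'\veps_n$ whose leaves all have length at least $\veps_n^{1/\al}/A'$. Since $\cH^\al_M\subset\cH^{\al_1}_M$, we may apply \eqref{local} with $\al_1$ and then \eqref{hlow} with $\al$. For $A'$ large, this gives $\Pi[\cC\given X]\to1$ in probability. Once this mass exceeds $\max(1/2,1-\tau)$,
\[
\|\hat f-f_0\|_\infty\le A'\veps_n\qquad\text{and}\qquad R_n\le2A'\veps_n .
\]
It therefore suffices to show that $R_n\ge c\veps_n$ with probability tending to $1$.

\smallskip
\emph{Every draw in $\cC$ has a large jump.} Let $j$ be the largest integer with $\epsilon_02^{-j\al}\ge4A'\veps_n$. Then $j\ge j_0$ and $2^{-j}\le C\veps_n^{1/\al}$. By self-similarity, $f_0$ oscillates by at least $4A'\veps_n$ on some dyadic interval of length $2^{-j}$. On this interval, any $f\in\cC$ oscillates by at least $2A'\veps_n$ and has a bounded number of knots. So $f$ has a jump of size at least $c_0\veps_n$, for a constant $c_0>0$. Let $t(f)$ be the location of the first such jump.

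\smallskip
\emph{No given location is likely to be a knot.} Fix an interior grid point $t$ and an integer $1\le i\le\la$. For $f\in\cC$ with a knot at $t$, move this knot to $t+i/n$, keeping the shape of the tree and the heights. Every leaf has $n_I\ge cm$, and $m$ is at least a fixed positive power of $n$. So the move is possible and leaves $q$ unchanged.

The only internal nodes that grow are those with right endpoint $t$. They are nested, and the $k$th smallest has $n_v-1\ge ckm$. Hence $w$ is multiplied by at least $\exp(-C\la^2/m)$. The function changes only on $(t,t+i/n]$, where the old and new errors are $O(\veps_n)$. By \eqref{lik}, the log-likelihood changes by $O(\la\veps_n)$ on $\cA$. So the image has at least half the posterior mass of the original set.

The image has exactly one knot in $[t,t+\la/n]$, namely $t+i/n$. Different values of $i$ thus give disjoint images, and on $\cA$
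\[
\max_t\Pi[f\in\cC,\ t\text{ is a knot of }f\given X]\le2/\lfloor\la\rfloor .
\]

\smallskip
\emph{Conclusion.} Let $f$ and $f'$ be independent draws from the posterior. On $\cA$, outside an event of conditional probability $2\Pi[\cC^c\given X]+2/\lfloor\la\rfloor$, both lie in $\cC$ and $f'$ has no knot at $t(f)$. In that case $\|f-f'\|_\infty\ge c_0\veps_n/2$. On the other hand, $\|f-f'\|_\infty\le2R_n$ with conditional probability at least $(1-\tau)^2$. Hence $R_n\ge c_0\veps_n/4$ with probability tending to $1$. \qed

\end{document}
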